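# An Elementary Proof of Universality for Score-Based Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the two score-based kernels of Glaser, Widmann, Lindsten and Gretton are universal, the result behind the consistency of their calibration test. We approximate the target function by a Gaussian-weighted average of finitely many of its values, then expand the denominator of that average in a geometric series. The argument needs no Stone–Weierstrass theorem, feature expansion, integral transform or duality. The original statement omits conditions that its proof uses, and is false without them. We prove it in every case in which it holds.

## 1 Introduction

Universality is the property that the reproducing kernel Hilbert space (RKHS) of a kernel approximates all continuous functions. It allows kernel tests to detect arbitrary alternatives. The calibration test of Glaser et al. (2023), which builds on the conditional goodness-of-fit test of Jitkrittum et al. (2020), needs such a kernel on probability densities. Glaser et al. construct two from score functions. Their main theorem (Propositions 4.1 and 4.2 there) says that both are universal on Sobolev-bounded sets of densities.

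Both kernels are Gaussian kernels on a Hilbert space of features, a setting with a long history (e.g., Sandberg, 2001; Steinwart, 2001). Glaser et al. combine the Rellich–Kondrachov theorem with a theorem of Christmann and Steinwart (2010), whose proof builds Taylor features in $\ell_2$ and applies the Stone–Weierstrass theorem. Guella (2022) also uses Stone–Weierstrass, as does Seto (2022), who works in a Fock space. The shortest route we know is that of Ziegel et al. (2022). It uses finite-dimensional projections and uniqueness of Laplace transforms, and yields density through the Hahn–Banach and Riesz theorems. Each of these proofs leaves the approximation itself to a general density or uniqueness theorem.

**Contributions** In Section 3 we write the approximant down and bound its error directly. Section 4 applies this to both score-based kernels. These two sections contain the whole proof, which assumes only that a Gaussian kernel has an RKHS. The supplement gives counterexamples to the unqualified statement and treats the other meanings of universality on a noncompact set. It also contains a short proof of the diffusion formula of Glaser et al.

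The statement of Lemma 3.1 is known (Christmann and Steinwart, 2010; Guella, 2022), and so are the individual ingredients of our proof. Dividing out the Gaussian factor is standard (Steinwart, 2001; Seto, 2022), as is multiplying exponential sums (e.g., Cotter, 1990). The weighted average is that of Nadaraya (1964) and Watson (1964). Its softmax form is used for mixtures of experts and for attention (Nguyen et al., 2020; Hsu and Lai, 2026). Our addition is that a geometric series carries this average into the RKHS, whatever the bandwidth of the kernel.

## 2 Background

**Notation** Let $\mathcal X\subset\mathbb R^d$ be compact and equal to the closure of its interior, so that gradients on $\mathcal X$ are unambiguous. Let $\nu$ be a probability measure with support $\mathcal X$. Define
$$
\|p\|_{(1)}^2=\|p\|_{L_2(\nu)}^2+\sum_i\|\partial_ip\|_{L_2(\nu)}^2,
\qquad
\|p\|_{(2)}^2=\|p\|_{(1)}^2+\sum_{i,j}\|\partial_i\partial_jp\|_{L_2(\nu)}^2 .
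$$
We write $\mathcal P_{\mathcal X}$ for the strictly positive probability densities on $\mathcal X$ that are twice differentiable on a neighborhood of $\mathcal X$ and have $\|p\|_{(2)}<\infty$. The score $s_p=\nabla p/p$ of such a density is continuous, hence bounded. Glaser et al. state their theorem with $\|\cdot\|_{(2)}$ and prove it in the topology of $\|\cdot\|_{(1)}$. We cover both.

### 2.1 Score-Based Kernels

On a real Hilbert space $H$, let $G(u,v)=e^{-\|u-v\|^2/2}$ be the Gaussian kernel. We study kernels of the form
$$
k(p,q)=G(\phi(p),\phi(q)),\qquad \phi\colon A\to H. \tag{1}
$$
For $A\subset\mathcal P_{\mathcal X}$ and a bandwidth $\sigma>0$, Glaser et al. make two choices.

- The exponentiated generalized Fisher divergence (GFD) kernel $K_\nu$ has $H=L_2(\nu;\mathbb R^d)$ and $\phi(p)=s_p/\sigma$.
- Its kernelized (KGFD) version $K_{K,\nu}$ has $H=\mathcal H_K$ and $\phi(p)=Ts_p/\sigma$.

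Here $\mathcal H_K$ is the RKHS of a bounded measurable matrix-valued kernel $K$ on $\mathcal X$, and $T$ is the bounded operator defined by $\langle Tf,h\rangle_{\mathcal H_K}=\int f\cdot h\,d\nu$.

### 2.2 Universal Kernels

Let $\mathcal F$ be the RKHS of $k$ on a metric space $A$.

**Definition 2.1** (Universality; Micchelli et al., 2006; Guella, 2022). The kernel $k$ is *universal on $A$* if $\mathcal F\subset C(A)$ and, for every compact $Z\subset A$, the restrictions of its elements are uniformly dense in $C(Z)$.

For compact $A$ this says that $\mathcal F$ is dense in $C(A)$, which is the conclusion drawn by Glaser et al.

We need one standard fact. If $\mathcal F_G$ is the RKHS of $G$, then
$$
\mathcal F=\{h\circ\phi: h\in\mathcal F_G\}. \tag{2}
$$
Indeed, $G(\phi(q),\cdot)\mapsto k(q,\cdot)$ preserves inner products. So $h\mapsto h\circ\phi$ maps the closed span $V$ of the functions $G(\phi(q),\cdot)$ onto $\mathcal F$. Projecting an arbitrary $h\in\mathcal F_G$ onto $V$ does not change the values $h(\phi(q))=\langle h,G(\phi(q),\cdot)\rangle$, which gives (2).

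## 3 Explicit Approximants for Gaussian Kernels

**General Recipe** A weighted average with very narrow Gaussian weights approximates any continuous function. Normalizing the weights cancels the quadratic term in their exponents, so the average is a ratio of exponential sums. A geometric series removes the denominator.

**Lemma 3.1** (Gaussian kernels of injective features). *If $\phi\colon A\to H$ is continuous and injective, then the kernel (1) is universal on $A$.*

*Proof.* By (2), $\mathcal F\subset C(A)$. Put
$$
w(p)=e^{-\|\phi(p)\|^2/2},\qquad e_a(p)=e^{\langle a,\phi(p)\rangle},\qquad \mathcal E=\operatorname{span}\{e_a:a\in H\}.
$$
Since $e_0=1$ and $e_ae_b=e_{a+b}$, the space $\mathcal E$ contains the constants and is closed under products. By (2) again,
$$
w\,e_a=e^{\|a\|^2/2}\,G(a,\phi(\cdot))\in\mathcal F. \tag{3}
$$
Fix a compact $Z\subset A$ and $f\in C(Z)$. As $0<w\le1$, it suffices to approximate $g=f/w$ uniformly on $Z$ by elements of $\mathcal E$.

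*Averaging.* Write $D(p,q)=\|\phi(p)-\phi(q)\|^2$ and let $\varepsilon>0$. The pairs in $Z^2$ with $|g(p)-g(q)|\ge\varepsilon$ form a compact set on which $D$ is positive. So $D\ge2\delta$ on that set for some $\delta>0$. By compactness, choose $q_1,\dots,q_N\in Z$ such that every $p\in Z$ has $D(p,q_i)<\delta$ for some $i$. For $t>0$ set
$$
g_t(p)=\frac{\sum_i g(q_i)\,e^{-tD(p,q_i)}}{\sum_i e^{-tD(p,q_i)}} .
$$
The denominator is at least $e^{-t\delta}$. Each $i$ with $|g(p)-g(q_i)|\ge\varepsilon$ therefore has normalized weight at most $e^{-t\delta}$, and
$$
\|g_t-g\|_\infty\le\varepsilon+2N\|g\|_\infty e^{-t\delta}.
$$
Fix $t$ so that the right side is below $2\varepsilon$.

*Removing the denominator.* We have
$$
e^{-tD(p,q_i)}=e^{-t\|\phi(p)\|^2}\,e^{-t\|\phi(q_i)\|^2}\,e_{2t\phi(q_i)}(p).
$$
The first factor cancels in $g_t$, so $g_t=R/S$ with $R,S\in\mathcal E$ and $\min_ZS>0$. Rescale $R$ and $S$ by the same constant so that $S\le1$ on $Z$. Then
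$$
g_t=\sum_{n\ge0}R\,(1-S)^n
$$
uniformly on $Z$, and every partial sum lies in $\mathcal E$. ∎

## 4 Universality of the Exponentiated GFD and KGFD Kernels

Glaser et al. assert universality on every bounded subset of $\mathcal P_{\mathcal X}$. Their proof also uses that scores determine densities, that the densities stay away from zero, and, for the KGFD, that $T$ is injective. Section A shows that the assertion can fail without any one of these three conditions, so we make them explicit. We call $A$ *locally bounded below* if each $q\in A$ has a neighborhood in $A$ whose members are all at least some constant $c>0$.

**Proposition 4.1** (Universality). *Let $A$ be any subset of $\mathcal P_{\mathcal X}$, bounded or not, with either norm. Let $k$ be $K_\nu$ or $K_{K,\nu}$, with feature map $\phi$.*

1. *The kernel $k$ is universal on $A$ if and only if $\phi$ is injective and continuous on $A$.*
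2. *The map $\phi$ is injective if $\mathcal X$ has connected interior and, in the case of $K_{K,\nu}$, the operator $T$ is injective.*
3. *The map $\phi$ is continuous if $A$ is locally bounded below.*

*In particular, both kernels are universal on $A$ under the conditions in 2 and 3.*

*Proof.* 1. Sufficiency is Lemma 3.1. Conversely, if $k$ is universal, then $k(q,\cdot)$ is continuous. So $k(q,p)\to1$ as $p\to q$, which means $\phi(p)\to\phi(q)$. Density on two-point sets and (2) force $\phi$ to be injective.

2. If $\phi(p)=\phi(q)$, then $s_p=s_q$ holds $\nu$-almost everywhere, and hence everywhere by continuity and full support. So $p/q$ is constant. The constant is $1$ because both densities integrate to $1$.

3. Use the identity
$$
s_p-s_q=\frac{\nabla(p-q)-(p-q)\,s_q}{p}. \tag{4}
$$
For $p\ge c$ it gives $\|s_p-s_q\|_{L_2(\nu)}\le c^{-1}(1+\|s_q\|_\infty)\|p-q\|_{(1)}$. This proves continuity at $q$, since $T$ is bounded and $\|\cdot\|_{(1)}\le\|\cdot\|_{(2)}$. ∎

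The operator $T$ is injective for the choice made in the experiments of Glaser et al., namely $K=\kappa I_d$ with $\kappa$ Gaussian. Indeed, $Tf=0$ says that each coordinate of $f$ is orthogonal in $L_2(\nu)$ to the RKHS of $\kappa$. By Lemma 3.1 that RKHS is dense in $C(\mathcal X)$, hence in $L_2(\nu)$.

**Noncompact sets of densities** The original proof treats a bounded set $A$ as compact for $\|\cdot\|_{(1)}$. When it is, Proposition 4.1 gives density in $C(A)$. A bounded set need not be closed, however, so we add two complements. The first gives approximation on all of $A$ at once, under the usual hypotheses of the Rellich–Kondrachov theorem.

**Proposition 4.2** (Uniform approximation on a bounded set). *Assume the conditions of Proposition 4.1(2). Suppose that $\mathcal X$ has Lipschitz boundary and that $\nu$ has a Lebesgue density between two positive constants. Let $A$ be bounded for $\|\cdot\|_{(2)}$, with $p\ge c>0$ for all $p\in A$. Then every $\|\cdot\|_{(1)}$-uniformly continuous function on $A$ is a uniform limit of elements of $\mathcal F$.*

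The second needs no lower bound on the densities. It covers density in $L_2$, the notion used by Jitkrittum et al. (2020), and density in $C_0$, which Glaser et al. mention for noncompact spaces.

**Proposition 4.3** (Density without a lower bound). *Assume the conditions of Proposition 4.1(2), and let $A\subset\mathcal P_{\mathcal X}$ be arbitrary, with either norm. Then $\mathcal F$ is dense in $L_2(\mu)$ for every Radon probability measure $\mu$ on $A$. If $A$ is locally compact and $\mathcal F\subset C_0(A)$, then $\mathcal F$ is dense in $C_0(A)$.*

Both are proved in Section B. Unlike Proposition 4.1, they use classical theorems, which we state there.

## 5 Conclusion

Universality of the two score-based kernels follows from a weighted average, a geometric series and the identity (4). The argument uses neither the second derivatives of the densities nor a bound on their Sobolev norms. It needs only that the features determine the density and depend on it continuously, and both conditions are necessary.

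# Supplementary Material

## A Counterexamples to the Unqualified Statement

**No common lower bound** Let $\mathcal X$ be the closed unit ball of $\mathbb R^5$ and let $\nu$ be uniform. Take a smooth $b\colon\mathbb R^5\to[0,1]$ with $b=1$ for $|x|\le1/2$ and $b=0$ for $|x|\ge1$. For $n\ge2$ put
$$
u_n(x)=1-(1-e^{-n^6})\,b(nx),\qquad p_n=u_n\Big/\int_{\mathcal X}u_n\,dx .
$$
These densities are smooth and strictly positive. Scaling gives $\|u_n-1\|_{(2)}^2=O(1/n)$, so $p_n$ converges to the uniform density $p_\infty$. Thus $A=\{p_n:n\ge2\}\cup\{p_\infty\}$ is bounded and compact in both norms.

The function $-\log u_n$ is nonnegative, vanishes for $|x|\ge1/n$, and equals $n^6$ for $|x|\le1/(2n)$. Let $h$ be a smooth vector field with $\operatorname{div}h(0)>0$. Integration by parts gives, for some $c>0$ and all large $n$,
$$
\int s_{p_n}\cdot h\,d\nu=\int(-\log u_n)\operatorname{div}h\,d\nu\ge cn .
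$$
Hence $\|s_{p_n}\|_{L_2(\nu)}\to\infty$. If $K=\kappa I_5$ with $\kappa$ Gaussian, we may take $h=\kappa(\cdot,v)v\in\mathcal H_K$ for a unit vector $v$, so $\|Ts_{p_n}\|\to\infty$ too.

For both kernels, then, $k(q,p_n)\to0$ for every $q\in A$. Each $f\in\mathcal F$ is a uniform limit of linear combinations of the $k(q,\cdot)$, so $f(p_n)\to0$. The constant function $1$ is therefore at uniform distance at least $1$ from $\mathcal F$.

**Disconnected domain** On $[0,1]\cup[2,3]$, every positive density that is constant on each interval has score zero. Neither kernel separates two such densities.

**Noninjective $T$** Glaser et al. derive injectivity of $T$ from $K$ being characteristic. This requires $K$ to separate signed measures, since separating probability measures is not enough. To see this, let $K=\kappa_0I_d$, where $\kappa_0$ has the centered Gaussian features $\kappa(x,\cdot)-\int\kappa(y,\cdot)\,\nu(dy)$. Centering does not change differences of mean embeddings, so $\kappa_0$ separates probability measures. But $T$ annihilates constant vector fields, so all densities proportional to $e^{\theta\cdot x}$ have $\phi(p)=0$.

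## B Noncompact Sets of Densities

### B.1 Proof of Proposition 4.2

Let $U$ be the interior of $\mathcal X$. Our two norms are equivalent to those of $H^1(U)$ and $H^2(U)$. Classical and weak derivatives agree here, because an everywhere differentiable function with integrable gradient is absolutely continuous on almost every coordinate line.

The Rellich–Kondrachov theorem says that $H^2(U)\hookrightarrow H^1(U)$ is compact for a bounded Lipschitz domain $U$ (Adams and Fournier, 2003). So the closure $Z$ of $A$ in $H^1(U)$ is compact, and uniformly continuous functions on $A$ extend continuously to $Z$. Each $p\in Z$ integrates to $1$ and is at least $c$ almost everywhere. Hence $s_p=\nabla p/p$ lies in $L_2(\nu)$ and is the weak gradient of $\log p$.

The score map is injective on $Z$, since a function with zero weak gradient on a connected open set is constant. For continuity, let $p\to q$ in $Z$ and use (4). The term $\nabla(p-q)/p$ tends to zero in $L_2(\nu)$. The other term, $(1/p-1/q)\nabla q$, tends to zero in measure and is dominated by $|\nabla q|/c$. It too tends to zero in $L_2(\nu)$. Now apply Lemma 3.1 to $Z$, and restrict to $A$ using (2). ∎

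### B.2 Proof of Proposition 4.3

This proof adapts the transform argument of Ziegel et al. (2022). We use two classical facts.

- A finite signed Borel measure on a separable Hilbert space is determined by its Fourier transform.
- Under a finite Radon measure, a Borel map into a separable metric space is continuous on compact sets of nearly full measure (Lusin's theorem).

We may take $H$ separable, by replacing $\mathcal H_K$ with the closure of the range of $T$. Each map $p\mapsto\nabla p/\max(p,1/n)$ is continuous into $L_2(\nu)$, because its values at $p$ and $q$ differ pointwise by at most $n|\nabla(p-q)|+n^2|\nabla q|\,|p-q|$. For fixed $p$ it equals $s_p$ when $n$ is large. Thus $\phi$ is Borel, and it is injective by Proposition 4.1.

Let $m$ be a finite signed Radon measure on $A$ that annihilates $\mathcal F$. For $a\in H$, the function
$$
\zeta\mapsto\int w\,e^{\zeta\langle a,\phi\rangle}\,dm
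$$
is entire, since its integrand is bounded by $e^{|\zeta|^2\|a\|^2/2}$. By (3) it vanishes on $\mathbb R$, and hence at $\zeta=i$. So the image $\lambda$ of $w\,m$ under $\phi$ has zero Fourier transform, and $\lambda=0$.

If $Z\subset A$ is compact and $\phi|_Z$ is continuous, then $\phi(Z)$ is compact. Injectivity gives $(w\,m)(Z)=\lambda(\phi(Z))=0$. By inner regularity and Lusin's theorem, such sets approximate every Borel set from within in $|m|$-measure. Hence $w\,m=0$, and so $m=0$.

For $g\in L_2(\mu)$ orthogonal to $\mathcal F$, taking $m=g\mu$ gives $g=0$. This proves the first claim. For locally compact $A$, the Riesz theorem identifies the dual of $C_0(A)$ with the finite signed Radon measures. The second claim then follows from the Hahn–Banach theorem. ∎

## C The Diffusion Limit by Synchronous Coupling

Glaser et al. (2023, Proposition 4.3) also identify the KGFD as a small-time limit of the maximum mean discrepancy (MMD), using the Fokker–Planck equation. The standard device of driving two diffusions by the same noise gives a shorter proof. The original statement specifies no growth or integrability conditions, and those below are ours.

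**Proposition C.1** (Diffusion limit). *Let $p,q$ be densities on $\mathbb R^d$ whose scores are Lipschitz and integrable under a probability measure $\nu$. Let $\kappa$ be a bounded kernel with $\nabla_x\nabla_y\kappa$ continuous and bounded. Let $\mu^p_t$ be the law at time $t$ of $dX_t=s_p(X_t)\,dt+\sqrt2\,dW_t$ with $X_0\sim\nu$, and define $\mu^q_t$ likewise. With $v=s_p-s_q$,*
$$
\lim_{t\downarrow0}\frac{\operatorname{MMD}_\kappa(\mu^p_t,\mu^q_t)^2}{t^2}
=\iint v(x)^\top\,\nabla_x\nabla_y\kappa(x,y)\,v(y)\,\nu(dx)\,\nu(dy)
=\operatorname{KGFD}(p,q).
$$

*Proof.* Continuity of the mixed derivatives makes $\Psi(x)=\kappa(x,\cdot)$ continuously differentiable into the RKHS of $\kappa$ (Steinwart and Christmann, 2008, Lemma 4.34). Then $\langle\partial_i\Psi(x),\partial_j\Psi(y)\rangle=\partial_{x_i}\partial_{y_j}\kappa(x,y)$, so $\Psi$ is Lipschitz.

Run the diffusions $X$ and $Y$, with drifts $s_p$ and $s_q$, from the same $X_0$ and with the same $W$. The noise cancels, so almost surely
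$$
\frac{X_t-Y_t}{t}=\frac1t\int_0^t\big(s_p(X_u)-s_q(Y_u)\big)\,du\to v(X_0),
\qquad
\frac{\Psi(X_t)-\Psi(Y_t)}{t}\to D\Psi(X_0)\,v(X_0).
$$
If $L$ is a Lipschitz constant for both scores, Grönwall's inequality gives
$$
\sup_{u\le1}|X_u-X_0|\le e^L\Big(|s_p(X_0)|+\sqrt2\sup_{u\le1}|W_u|\Big),
$$
and likewise for $Y$. So $\sup_{u\le1}(|s_p(X_u)|+|s_q(Y_u)|)$ is integrable, and a constant multiple of it dominates both quotients for $t\le1$. Dominated convergence yields
$$
\frac{\mathbb E\,\Psi(X_t)-\mathbb E\,\Psi(Y_t)}{t}\to\int D\Psi(x)\,v(x)\,\nu(dx).
$$
Taking squared norms proves the claim. ∎
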